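# Which Interruption Periods Can a Poisson Primary User Generate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interruptions of a cognitive radio link are often modeled as the busy periods of an M/G/1 primary user. We ask which interruption distributions this model can produce. The primary arrival rates that work for a given distribution form an interval $(0,\alpha^*]$, which may be empty. Our main result concerns densities that satisfy a local convolution bound and whose tail, after removal of an exponential factor, is a smooth mixture of exponentials of order $t^{-1-a}$, up to an exponentially small error. Such a density is a busy period at all sufficiently small rates if $a>1/2$, including $a=\infty$, and at no rate if $a<1/2$. In particular, every lognormal distribution, every Weibull distribution of shape less than one and every Pareto distribution of index greater than $1/2$ is exactly an M/G/1 busy period. We compute $\alpha^*$ for the inverse Gaussian family. The unit exponential distribution is never a busy period, but we show that its total variation distance to the busy periods of rate $\alpha$ is asymptotic, as $\alpha\to0$, to $\kappa\sqrt\alpha\,e^{-j/(2\sqrt\alpha)}$, where $j$ is the first positive zero of the Bessel function $J_1$ and $\kappa\approx0.42$.

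## I. Introduction

In an opportunistic spectrum access (OSA) network, a secondary link alternates between operating periods and interruption periods. If the interruptions are the busy periods of a primary user with Poisson traffic, that user is simply one more preemptive class, and all of M/G/1 priority theory applies to the link.

Azarfar, Frigon and Sansò [1] work instead with an arbitrary interruption distribution. They point out that it is hard to find a primary queue with a prescribed busy period. When they do introduce a virtual primary class, they match two moments and regard the result as an approximation. The objective of this paper is to determine when an exact match exists.

### A. Related Work

The forward problem, from service time to busy period, is classical [2]. Light-tailed service times typically give busy period densities of order $t^{-3/2}e^{-\gamma t}$ [3], and heavy tails are treated in [4], [5]. Completely monotone service densities give completely monotone busy period densities [6], and further explicit families are constructed in [7]. These results start from an existing queue. They do not show that a prescribed distribution comes from one.

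The closest work on the inverse problem that we know is Letac's [8]. He asks which integer distributions are the total progeny of a Galton–Watson process, and proves that the Sibuya distribution of index $a\in(0,1)$ is one exactly when $a\ge1/2$. Our threshold is the continuous counterpart of his, but it holds for a nonparametric class. Prescribed busy periods have also been considered for the M/G/∞ queue [9], where the functional equation is different.

Two ingredients of Section III are known. Lagrange inversion is the standard tool for progenies. The composition rule for busy periods is noted in another form in [7], and it describes the flow of Smoluchowski's coagulation equation with multiplicative kernel [10].

### B. Contributions

The service time of the primary user must be given by an explicit alternating series. The difficulty is to decide whether that series is nonnegative, since its terms can be exponentially larger than its sum. To the best of our knowledge, the following results are new.

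1. For densities with a regular tail, as defined in Section IV, the series is nonnegative at small rates if the tail index exceeds $1/2$, and at no rate if the index is below $1/2$ (Theorem 3). This settles the lognormal and Weibull families, and the Pareto and Burr families except at index $1/2$.
2. For an inverse Gaussian interruption $R$ with squared coefficient of variation $v$, a primary user exists exactly when $\alpha E[R]\le ve^{-1-1/v}$ (Theorem 2).
3. For the two interruption distributions used in the experiments of [1], we find the error of the best possible primary user. It is determined asymptotically, as $\alpha\to0$, for exponential interruptions, and exactly, for $\alpha E[R]\le1$, for constant ones (Theorem 4 and Section V-C).

Section II presents the model and Section III treats general distributions. Section IV proves the main theorem, Section V discusses common distributions, and Section VI concludes.

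## II. Primary User Queue Model

Primary packets arrive at rate $\alpha>0$ and have service time $T>0$. The operating periods of the secondary link are the idle periods of this queue, so they are exponential with mean $1/\alpha$. We use the same letter for a random variable and its distribution, and a hat for the Laplace transform. The letters $C$ and $c$ denote positive constants that may change from line to line.

For real $\alpha$ and a signed measure $\mu$ on $(0,\infty)$ with finite variation on bounded sets, let

$$
(\mathcal B_\alpha\mu)(dt)=e^{-\alpha t}\sum_{k\ge1}\frac{(\alpha t)^{k-1}}{k!}\,\mu^{*k}(dt). \tag{1}
$$

The series converges in variation on bounded sets. By Takács's formula [2], the busy period has distribution $\mathcal B_\alpha T$, and this has mass one exactly when $\alpha E[T]\le1$.

A probability distribution $R$ on $(0,\infty)$ is *realizable at rate $\alpha$* if $R=\mathcal B_\alpha T$ for some probability distribution $T$. Let $\alpha^*(R)$ be the supremum of these rates, or zero if there is none. We call $R$ *realizable* if $\alpha^*(R)>0$. Infinite means are allowed. When $E[R]<\infty$, the primary user occupies the fraction $\alpha E[R]/(1+\alpha E[R])$ of the time.

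## III. General Interruption Period Analysis

### A. Service time of the primary user

Suppose first that $\widehat\mu$ converges absolutely for large $s$. Since $(|\alpha|t)^{k-1}/k!\le e^{|\alpha|t}$, so does the transform of $\varrho=\mathcal B_\alpha\mu$. Both transforms tend to zero as $s\to\infty$. By Lagrange's theorem, for large $s$ the number $\widehat\varrho(s)$ is the unique root in the unit disc of

$$
w=\widehat\mu(s+\alpha-\alpha w). \tag{2}
$$

Substituting one such equation into another, and inverting (2) itself, gives

$$
\mathcal B_\alpha\mathcal B_\beta=\mathcal B_{\alpha+\beta},\qquad
\varrho=\int\mu(dx)\,e^{-\alpha x}\sum_{n\ge0}\frac{(\alpha x)^n}{n!}\,\delta_x*\varrho^{*n}. \tag{3}
$$

On a bounded interval $(0,t]$, both identities involve only the restriction of $\mu$ to $(0,t]$. They therefore hold for every $\mu$.

**Proposition 1.** *$R$ is realizable at rate $\alpha$ if and only if $T_\alpha:=\mathcal B_{-\alpha}R$ is nonnegative. In that case $T_\alpha$ is the only possible service distribution, and $R$ is also realizable at every smaller rate. If $0<\alpha^*(R)<\infty$, the rate $\alpha^*(R)$ is attained.*

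*Proof.* Necessity and uniqueness follow from the first identity in (3). If $T_\alpha\ge0$, take total masses in the second identity with $\mu=T_\alpha$ and $\varrho=R$. This shows that $T_\alpha$ has mass one. For $\beta<\alpha$ we have $T_\beta=\mathcal B_{\alpha-\beta}T_\alpha\ge0$. Finally, $T_\alpha(A)$ is continuous in $\alpha$ for bounded $A$. ∎

Let $M(\theta)=E[e^{\theta R}]$. When $M(\theta)<\infty$, define the tilted distribution $R^\theta(dt)=e^{\theta t}R(dt)/M(\theta)$. By (1), $\mathcal B_{-\alpha}R$ is a positive function times $\mathcal B_{-\alpha M(\theta)}R^\theta$. Together with a change of time unit, this gives

$$
\alpha^*(R)=\alpha^*(R^\theta)/M(\theta),\qquad \alpha^*(cR)=\alpha^*(R)/c. \tag{4}
$$

### B. Necessary conditions

**Theorem 1.** *Let $R$ be realizable at rate $\alpha$, and let $\gamma=\sup\{\theta:M(\theta)<\infty\}$.*

*(a) Both $\gamma$ and $M(\gamma)$ are finite, and for all $s>0$,*

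$$
\sqrt{M(\gamma)}-\sqrt{M(\gamma-s)}\le\sqrt{s/(2\alpha)}. \tag{5}
$$

*(b) If $R$ has a density, its characteristic function is real analytic away from the origin.*

*Proof.* (a) Put $G(u)=E[e^{uT}]$ and $u(\theta)=\theta+\alpha(M(\theta)-1)$. By (3), $M(\theta)=G(u(\theta))$ for $\theta<\gamma$. Differentiating gives $M'=G'u'$ and $M''=G''u'^3$, where $u'=1+\alpha M'$. The Cauchy–Schwarz inequality $GG''\ge G'^2$ then yields

$$
MM''\ge M'^2(1+\alpha M').
$$

Thus $y=M/M'$ satisfies $(y^2)'\le-2\alpha M$. Since $M$ increases, $y(\theta)^2\ge2\alpha M(\theta)(\theta'-\theta)$ whenever $\theta<\theta'<\gamma$. Hence $\gamma<\infty$ and

$$
(\sqrt M)'=\frac{\sqrt M}{2y}\le\frac1{2\sqrt{2\alpha(\gamma-\theta)}}.
$$

Integration proves (a).

(b) Put $\Phi(s)=s+\alpha(1-\widehat R(s))$ and $\psi(u)=u-\alpha(1-\widehat T(u))$. By (3), $\psi(\Phi(s))=s$ for $\operatorname{Re}s\ge0$. If $s\ne0$ is imaginary, then $\operatorname{Re}\Phi(s)>0$. In the open right half-plane, $\psi$ is analytic and $|\psi'-1|<\alpha E[T]\le1$. The continuous function $\Phi$ therefore agrees near $s$ with an analytic local inverse of $\psi$. ∎

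By (5), $\alpha^*$ is always finite. Part (a) excludes bounded distributions and Weibull distributions of shape greater than one, for which $\gamma=\infty$. It also excludes gamma and phase-type distributions, for which $M(\gamma)=\infty$.

By (3), $\alpha^*(\mathcal B_\beta T)=\beta+\alpha^*(T)$. So if the primary service time is known to be bounded or of phase type, the interruption distribution alone identifies the primary user: its rate is $\alpha^*(R)$.

### C. Case study: inverse Gaussian interruptions

**Theorem 2.** *If $R$ is inverse Gaussian with squared coefficient of variation $v$, then*

$$
\alpha^*(R)\,E[R]=v\,e^{-1-1/v}.
$$

*For the Lévy distribution, $\widehat R(s)=e^{-\sqrt s}$, we have $\alpha^*=2/e$.*

*Proof.* An inverse Gaussian transform has the form $\exp(c\sqrt\gamma-c\sqrt{s+\gamma})$, with $E[R]=c/(2\sqrt\gamma)$ and $v=1/(c\sqrt\gamma)$. By (4), its threshold is $c^{-2}e^{-c\sqrt\gamma}$ times that of the Lévy distribution. It suffices to treat the latter.

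Its density $f$ satisfies $f^{*k}(t)=ke^{-k^2/(4t)}/(2\sqrt\pi\,t^{3/2})$. With $q=e^{-1/(2t)}$, the density of $T_\alpha$ is therefore

$$
e^{\alpha t}f(t)\,y(\alpha tq^{3/2}),\qquad y(x)=\sum_{n\ge0}\frac{(-x)^nq^{n(n-1)/2}}{n!}.
$$

We have $y(0)=1$ and $y'(x)=-y(qx)$. We apply the classical $1/e$ argument for delay equations [11]. Let $z=-y'/y$, so that $z(0)=1$, and let $0<x\le1/(e(1-q))$. If $z<e$ on $[0,x)$, then $y(x)>0$ and

$$
z(x)=\exp\int_{qx}^xz<\exp\big(e(1-q)x\big)\le e.
$$

By continuity, $y>0$ on $[0,1/(e(1-q))]$. Since $1-q\le1/(2t)$, this interval contains $\alpha tq^{3/2}$ whenever $\alpha\le2/e$.

Now let $\alpha>2/e$ and suppose that $T$ exists. By (2), $\widehat T(U(w))=e^{-w}$ for $w>0$, where $U(w)=w^2+\alpha(1-e^{-w})$. The minimum of $U'$ is $2+2\log(\alpha/2)>0$, so $U$ is a real analytic diffeomorphism of the line.

The transform of a positive measure is singular at its abscissa of convergence, if that is finite [12]. Hence $\widehat T$ is finite everywhere, and the identity holds for all real $w$. Jensen's inequality gives $-w\ge-U(w)E[T]$, which fails as $w\to-\infty$. ∎

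For example, an inverse Gaussian interruption with $v=1$ can come from a Poisson primary user exactly when that user's occupancy is at most $1/(1+e^2)\approx11.9\%$.

## IV. Interruption Periods with a Regular Tail

We say that a density $f$ has a *regular tail of index $a\in(-1,\infty]$* if it satisfies two conditions.

**(A1)** On each bounded interval, $f*f\le Cf$ almost everywhere, where $C$ may depend on the interval.

**(A2)** There are $\gamma\ge0$, $\delta>0$ and a positive $C^1$ function $\nu$ on $(0,\delta]$ such that

$$
e^{\gamma t}f(t)=\int_0^\delta e^{-xt}\nu(x)\,dx+O(e^{-\delta t})\quad(t\to\infty),\qquad
\lim_{x\downarrow0}\frac{x\nu'(x)}{\nu(x)}=a.
$$

If $a=\infty$, we also require $x\nu'(x)/\nu(x)=O(|\log\nu(x)|)$ as $x\downarrow0$.

For finite $a$, the function $\nu$ is regularly varying at zero, and $e^{\gamma t}f(t)$ is $t^{-1-a}$ times a slowly varying function. Only (A1) restricts the body of the distribution. We use Karamata's theorem and Potter's bounds in their standard forms [13].

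**Theorem 3.** *Let $R$ have a density with a regular tail of index $a$. If $a>1/2$, including $a=\infty$, then $R$ is realizable. If $a<1/2$, it is not.*

The negative part is short. By (A2), $\gamma$ is the abscissa in Theorem 1, and $e^{\gamma t}f(t)\ge t^{-1-a-\epsilon}$ for each $\epsilon>0$ and large $t$. Either $M(\gamma)=\infty$, or integration over $[1/s,2/s]$ gives $M(\gamma)-M(\gamma-s)\ge cs^{a+\epsilon}$ for small $s$. For $a<1/2$, both alternatives contradict Theorem 1.

For the positive part, let $a>1/2$. By (4) we may take $\gamma=0$. We will turn the alternating series for $T_\alpha$ into one integral along the negative axis of the transform variable, and then show that this integral is positive.

### A. The transform on the negative axis

Multiply $\nu$ by a $C^1$ cutoff with values in $[0,1]$, equal to one on $[0,\delta/2]$ and to zero on $[\delta,\infty)$. Keep the name $\nu$ for the product, and write

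$$
f=h+r,\qquad h=L\nu,\qquad Ln(t):=\int_0^\infty e^{-xt}n(x)\,dx.
$$

There is $t_1$ such that $|r(t)|\le Ce^{-\delta t/2}$ for $t\ge t_1$.

Near zero, $\nu=O(x^{1/2})$ and $\nu'=O(x^{-1/2})$. If $a=\infty$, both are $O(x^n)$ for every $n$. Thus $\nu$, extended by zero, is Hölder continuous on the line. By the Plemelj–Privalov theorem [14], $\widehat h(s)=\int\nu(y)(y+s)^{-1}dy$ is bounded off $[-\delta,0]$, with continuous boundary values

$$
H(x):=\widehat h(-x-i0)=\mathrm{PV}\!\int\frac{\nu(y)}{y-x}\,dy+i\pi\nu(x).
$$

For $0\le x\le\delta/4$, put $P(x)=H(x)+\widehat r(-x)$. Since $P(0)=\int f=1$, we have $P=1+m+i\pi\nu$, where

$$
m(x)=x\,\mathrm{PV}\!\int\frac{\nu(y)}{y(y-x)}\,dy+\int_0^\infty(e^{xt}-1)r(t)\,dt. \tag{6}
$$

**Lemma 1.** *Near zero, $m$ is positive and regularly varying of index $b=\min(a,1)$. Moreover $\pi\nu(x)/m(x)\to\tau$, where $\tau=\tan\pi(1-a)$ if $a<1$ and $\tau=0$ otherwise. If $a=\infty$, then $m(x)\sim xE[R]$.*

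*Proof.* The last term of (6) is $x\int tr(t)\,dt+o(x)$.

Let $a<1$ and substitute $y=xz$. Potter's bounds control the integral away from $z=1$. Near $z=1$, the function $\nu(xz)/\nu(x)$ has a uniformly bounded derivative. Hence

$$
\frac{m(x)}{\nu(x)}\to\mathrm{PV}\!\int_0^\infty\frac{z^{a-1}}{z-1}\,dz=\pi\cot\pi(1-a)>0.
$$

Let $a\ge1$ and split the integral at $x/2$ and $3x/2$. The first two parts contribute at most

$$
2\int_0^{x/2}\frac{\nu(y)}y\,dy+x^2\sup_{[x/2,\,3x/2]}\big|(\nu(y)/y)'\big|
$$

in absolute value. This is $O(\nu(x))$ for finite $a$ and $O(x^2)$ for $a=\infty$. Put $\ell(x)=\int_x^\infty\nu(y)y^{-2}dy$.

If $\ell(0)<\infty$, then $\nu(x)=o(x)$, and the third part is $x\ell(0)+o(x)$ by dominated convergence. Since $\ell(0)=\int th(t)\,dt$, we obtain $m(x)\sim xE[R]$.

If $\ell(0)=\infty$, then $a=1$. By Karamata's theorem, $\ell$ is slowly varying and $\nu(x)=o(x\ell(x))$. The third part is $x\ell(3x/2)+O(\nu(x))$, so $m(x)\sim x\ell(x)$. ∎

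Fix $d\le\delta/4$ such that $m>0$ on $(0,d]$. If $a=\infty$, also require that on this interval $\nu$ is increasing, $\nu(x)\le x^2<1/e$, and $m(x)\le Cx$.

### B. Service time density

Let $f_\alpha$ be the density of $T_\alpha$.

**Lemma 2.** *Uniformly for sufficiently small $\alpha>0$ and almost every $t>t_1$,*

$$
f_\alpha(t)=I_\alpha(t)+O(e^{-dt/2}),\qquad
I_\alpha(t):=\int_0^de^{-t(x+\alpha m(x))}\,\frac{\sin(\pi\alpha t\nu(x))}{\pi\alpha t}\,dx. \tag{7}
$$

*Proof.* We expand $f^{*k}=(h+r)^{*k}$ and estimate three kinds of terms.

*Powers of $h$.* The function $\widehat h^{\,l}$ is bounded and analytic off $[-\delta,0]$, and it vanishes at infinity. Cauchy's formula gives $h^{*l}=Ln_l$ for $l\ge1$, where

$$
n_l=\pi^{-1}\operatorname{Im}H^l,\qquad |n_l|\le l\|H\|_\infty^{l-1}\nu.
$$

*Mixed terms.* For $n\in L^1(0,\infty)$ and a signed measure $\varrho$ on $[0,\infty)$,

$$
\Big|(Ln*\varrho)(t)-\int_0^de^{-xt}n(x)\widehat\varrho(-x)\,dx\Big|
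\le e^{-dt}\|n\|_1\int e^{dy}|\varrho|(dy).
$$

Indeed, the difference consists of integrals of $e^{-x(t-y)}n(x)\,dx\,\varrho(dy)$ over $\{x>d,\ y\le t\}$ and $\{x\le d,\ y>t\}$. On both sets, $e^{-x(t-y)}\le e^{-d(t-y)}$. We use this with $n=n_l$ and $\varrho=r^{*(k-l)}$.

*Powers of $r$.* Put $f_1=f\mathbf 1_{(0,t_1]}$, $w=1+f_1$ and $\tilde r(t)=e^{dt}|r(t)|$. Then $\tilde r\le C(f_1+e^{-dt})\le Cw$. By (A1) and the boundedness of $f$ on $[t_1,\infty)$, we have $f_1*f_1\le Cw$. Hence $\tilde r*w\le Cw$, and by induction $\tilde r^{*k}\le C^kw$. For $t>t_1$ this gives $|r^{*k}(t)|\le C^ke^{-dt}$.

Since $\widehat r(-x)$ is real, the binomial theorem now gives

$$
\Big|f^{*k}(t)-\frac1\pi\int_0^de^{-xt}\operatorname{Im}P(x)^k\,dx\Big|\le C^ke^{-dt}.
$$

Multiply by $e^{\alpha t}(-\alpha t)^{k-1}/k!$ and sum over $k$. The main term is $I_\alpha(t)$, because

$$
\sum_{k\ge1}\frac{(-\alpha t)^{k-1}}{k!}P^k=\frac{1-e^{-\alpha tP}}{\alpha t}.
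$$

The total error is at most $Ce^{-dt+\alpha(1+C)t}$. ∎

### C. Positivity

We claim that there are $\alpha_0>0$ and $t_0$ such that

$$
I_\alpha(t)\ge e^{-dt/4}\qquad(0<\alpha\le\alpha_0,\ t\ge t_0). \tag{8}
$$

*1) Finite index.* Suppose that $I_{\alpha_n}(t_n)<e^{-dt_n/4}$ for some $\alpha_n\in(0,1]$ and $t_n\to\infty$. Choose $x_n\in(0,d]$ with

$$
t_n\big(x_n+\alpha_nm(x_n)\big)=1.
$$

Since $m(x)\le Cx^{1/2}$, we have $ct_n^{-2}\le x_n\le t_n^{-1}$. Passing to a subsequence, $q_n:=t_n\alpha_nm(x_n)\to q\in[0,1]$. By Lemma 1, $\epsilon_n:=\pi\alpha_nt_n\nu(x_n)\to q\tau$.

Substituting $x=x_ny$ gives

$$
\frac{I_{\alpha_n}(t_n)}{x_n\nu(x_n)}
=\int_0^{d/x_n}\exp\Big(-(1-q_n)y-q_n\frac{m(x_ny)}{m(x_n)}\Big)\,
\frac1{\epsilon_n}\sin\Big(\epsilon_n\frac{\nu(x_ny)}{\nu(x_n)}\Big)\,dy.
$$

By Potter's bounds and $b>1/2$, the integrand is dominated by $C(1+y^{a+1})e^{-c\sqrt y}$. The integral therefore converges to

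$$
J=\int_0^\infty e^{-(1-q)y-qy^b}\,\frac{\sin(q\tau y^a)}{q\tau}\,dy,
$$

where the fraction means $y^a$ if $q\tau=0$. In that case $J>0$.

If $q\tau>0$, then $a=b<1$. Let $S$ be a positive stable variable with $E[e^{-yS}]=e^{-y^a}$. For $\zeta>0$,

$$
\int_0^\infty e^{-(1-q)y-\zeta y^a}dy=E\Big[\frac1{1-q+\zeta^{1/a}S}\Big].
$$

Both sides are analytic in $\operatorname{Re}\zeta>0$, because $E[1/S]<\infty$ and $|\arg\zeta^{1/a}|<\pi/(2a)<\pi$. So the identity holds at $\zeta=q(1-i\tau)$. There the left side has imaginary part $q\tau J$, while

$$
\arg\zeta^{1/a}=-\pi(1-a)/a\in(-\pi,0),
$$

precisely because $a>1/2$. The right side thus has positive imaginary part, and again $J>0$.

It follows that $I_{\alpha_n}(t_n)\ge cx_n\nu(x_n)\ge ct_n^{-2a-4}$ for large $n$. This contradiction proves (8).

*2) Infinite index.* Choose $\alpha_0\le1/2$ so that $\alpha_0m(x)\le x$ on $(0,d]$. For large $t$, define $\xi$ by $\nu(\xi)=1/t$. Then $\xi\to0$ and $\xi\ge t^{-1/2}$.

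The last condition in (A2) says that $\log|\log\nu|$ is a Lipschitz function of $\log x$. Hence $\nu(\xi/8)\ge t^{-K}$ for some constant $K$.

On $(0,\xi]$, the argument of the sine in (7) is at most $\pi/2$, so the fraction in (7) is at least $2\nu(x)/\pi$. On $(\xi,d]$ its absolute value is at most $\nu(x)$. Keeping only $[\xi/8,\xi/4]$ from the first interval, we get

$$
I_\alpha(t)\ge ct^{-K-1/2}e^{-t\xi/2}-\|\nu\|_1e^{-t\xi}.
$$

Since $t\xi\ge\sqrt t$, this exceeds $e^{-t\xi}$ for large $t$, uniformly in $\alpha\le\alpha_0$. Since $\xi\to0$, (8) follows.

*3) End of the proof.* By (7) and (8), after enlarging $t_0$, we have $f_\alpha>0$ almost everywhere on $[t_0,\infty)$ for all small $\alpha$. Here $t_0$ does not depend on $\alpha$. On $(0,t_0]$, (A1) gives $f^{*k}\le C^{k-1}f$, so

$$
f_\alpha(t)\ge e^{\alpha t}f(t)\Big(1-\sum_{k\ge2}\frac{(\alpha t_0C)^{k-1}}{k!}\Big)\ge0
$$

as soon as $\alpha t_0C\le1$. Proposition 1 completes the proof of Theorem 3. ∎

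## V. Results for Common Distributions

### A. Heavy-tailed recovery time

**Corollary 1.** *The following table holds for every scale parameter. In the Pareto and Weibull rows, $t_{\min}$ is the left endpoint of the support.*

| Distribution | Realizable | Not realizable |
|---|---|---|
| Lognormal | always | |
| Weibull of shape $\beta$, $t_{\min}=0$ | $\beta<1$ | $\beta\ge1$ |
| Weibull of shape $\beta$, $t_{\min}>0$ | $1/2\le\beta<1$ | otherwise |
| Pareto or generalized Pareto of tail index $a>0$, $t_{\min}\ge0$ | $a>1/2$ | $a<1/2$ |
| Burr, $P(R>t)=(1+t^\beta)^{-k}$ | $\beta k>1/2$ | $\beta k<1/2$ |
| Generalized inverse Gaussian, $f\propto t^{-1-a}e^{-\gamma t-1/t}$ | $a\ge1/2$ | $a<1/2$ |

*Proof.* Theorem 1 excludes Weibull shapes $\beta\ge1$ and the last row with $a\le0$. Theorem 2 covers the last row with $a=1/2$. For the remaining cases we check (A1) and (A2).

*Condition (A1).* All these densities are positive and continuous on $(t_{\min},\infty)$. If $t_{\min}=0$, they are nondecreasing or asymptotic to a power near zero. Then (A1) follows from $f*f(t)\le2\sup_{[t/2,t]}f$.

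If $t_{\min}>0$, then $f*f$ vanishes below $2t_{\min}$, so it is enough that $f*f$ be locally bounded. This fails only for Weibull shapes $\beta<1/2$. In that case, on $(2t_{\min},3t_{\min})$,

$$
f_\alpha=e^{\alpha t}\big(f-\alpha t\,f*f/2\big).
$$

This tends to $-\infty$ as $t\downarrow2t_{\min}$, so the distribution is not realizable.

*Power tails.* In the last three rows, $g(z)=e^{\gamma z}f(z)$ is holomorphic near $\Omega=\{|z|\ge r_0,\ |\arg z|\le3\pi/4\}$ for large $r_0$. Here $\gamma=0$ for Pareto and Burr, and $a=\beta k$ for Burr. Uniformly on $\Omega$, $g(z)\sim cz^{-1-a}$. Orient the boundary upward and put

$$
\nu(x)=\frac1{2\pi i}\int_{\partial\Omega}e^{xz}g(z)\,dz. \tag{9}
$$

This function is real, and $|\nu(x)|\le Ce^{r_0x}$. By Fubini's theorem and Cauchy's formula, $L\nu(t)=g(t)$ for $t>r_0$. Move the circular part of the contour to radius $1/x$. Dominated convergence and Hankel's formula give, as $x\downarrow0$,

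$$
\nu(x)\sim cx^a/\Gamma(1+a),\qquad \nu'(x)\sim cx^{a-1}/\Gamma(a).
$$

Thus (A2) holds with index $a$.

*Lognormal.* Take $f(z)=cz^{-1}e^{-(\log z)^2/(2\sigma^2)}$. It decays faster than every power on $\Omega$, so (9) again represents $f$, and the contour can be moved to any line $\operatorname{Re}z=\rho>0$. Put $\Lambda=1+\sigma^{-2}\log\rho$ and $x=\Lambda/\rho$. For $l=0,1$,

$$
\nu^{(l)}(x)=\frac{\rho^{l+1}f(\rho)e^\Lambda}{2\pi}\int_{\mathbb R}e^{i\Lambda y}(1+iy)^{l-\Lambda}e^{-(\log(1+iy))^2/(2\sigma^2)}dy.
$$

After the substitution $y=v/\sqrt\Lambda$, the integrand tends to $e^{-v^2/2}$ as $\rho\to\infty$, and it is dominated by $C/(1+v^2)$. Hence

$$
\nu^{(l)}(x)\sim\rho^{l+1}f(\rho)e^\Lambda/\sqrt{2\pi\Lambda}.
$$

So $\nu>0$ near zero, $x\nu'/\nu\sim\Lambda$ and $|\log\nu|\sim\sigma^2\Lambda^2/2$. This is (A2) with $a=\infty$.

*Weibull.* For $\beta<1$ we have $P(R>t)=e^{-t^\beta}=E[e^{-tS}]$ with $S$ positive stable, so $\nu(x)$ is $x$ times the density of $S$. Put $p=\beta/(1-\beta)$ and $y=x^{-p}$. Kanter's representation [15] states that

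$$
P(S\le x)=\frac1\pi\int_0^\pi e^{-yA(\theta)}d\theta,
$$

where $A$ is continuous on $(0,\pi)$ with infimum $A_0>0$. Thus $\nu(x)=(py/\pi)\int Ae^{-yA}d\theta$. As $y\to\infty$, the integrals concentrate where $A$ is near $A_0$, so

$$
\log\nu\sim-A_0y,\qquad x\nu'/\nu\sim pA_0y.
$$

This is (A2) with $a=\infty$. A shift multiplies $\nu$ by $e^{xt_{\min}}$, which preserves (A2). ∎

The shifted Weibull example shows that (A1) cannot be omitted. Nor can (A2) be replaced by tail asymptotics alone. For small $\epsilon>0$, consider the density proportional to

$$
(1+t)^{-3}+\epsilon e^{-\sqrt t}\sin t.
$$

It satisfies (A1), and it is asymptotic to a multiple of a realizable Pareto density. The Fourier transforms of $(1+t)^{-3}$ and $e^{-\sqrt t}$ are analytic away from zero, since both functions are mixtures of exponentials. The second transform is not analytic at zero, since $e^{-\sqrt t}$ has no exponential moment. The factor $\sin t$ moves this singularity to $\pm1$, so Theorem 1(b) excludes the density.

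At $a=1/2$, both outcomes occur. The inverse Gaussian distribution is realizable. The density $cL\nu$ with $\nu(x)=\sqrt x\log(1/x)$ on $(0,1/2]$ is not, because $1-M(-s)\ge c\sqrt s\log(1/s)$ for small $s$, contradicting (5).

### B. Exponential recovery time

When no exact match exists, the error of the best primary user is

$$
\Delta_\alpha(R)=\inf_{T:\ \alpha E[T]\le1}\ \sup_A\big|R(A)-(\mathcal B_\alpha T)(A)\big|.
$$

We normalize $E[R]=1$, so that $\alpha$ is the ratio of the mean interruption period to the mean operating period.

**Theorem 4.** *Let $R$ be unit exponential, and let $j\approx3.8317$ be the first positive zero of $J_1$. As $\alpha\to0$,*

$$
\Delta_\alpha(R)\sim\frac{4|J_0(j)|}{j}\,\sqrt\alpha\;e^{-j/(2\sqrt\alpha)}.
$$

*Proof.* Substituting the Erlang densities in (1) gives

$$
f_\alpha(t)=e^{-(1-\alpha)t}K(2\sqrt\alpha\,t),\qquad K(z)=2J_1(z)/z.
$$

Here $|K|\le1$, $K'$ is bounded, and $K'(j)=2J_0(j)/j<0$. The formula $\int_0^\infty e^{-pt}J_1(bt)\,dt/t=(\sqrt{p^2+b^2}-p)/b$ shows that $\int f_\alpha=1$ for $\alpha<1$.

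The first zero of $f_\alpha$ is $t_0=j/(2\sqrt\alpha)$. Writing $t=t_0+x$ and using dominated convergence,

$$
\eta:=-\int_{t_0}^\infty f_\alpha\ \sim\ \int_{t_0}^\infty|f_\alpha|\ \sim\ 2\sqrt\alpha\,|K'(j)|\,e^{-t_0}. \tag{10}
$$

We must show that $\Delta_\alpha\sim\eta$. The masses of $R$ and $|T_\alpha|$ beyond $2t_0$ are $o(\eta)$.

Let $\|\cdot\|$ be the variation norm on $(0,2t_0]$. If $\|\mu\|,\|\mu'\|\le2$, then $\|\mu^{*k}-\mu'^{*k}\|\le k2^{k-1}\|\mu-\mu'\|$. So (1) gives

$$
\big\|(\mathcal B_{\pm\alpha}\mu-\mathcal B_{\pm\alpha}\mu')-(\mu-\mu')\big\|\le\epsilon\|\mu-\mu'\|,\qquad
\epsilon=e^{6\alpha t_0}-1\to0. \tag{11}
$$

*Lower bound.* Let $R'=\mathcal B_\alpha T$ be a busy period at distance $D$ from $R$. Apply (11), with the minus sign, to $R'$ and $R$ on $A=[t_0,2t_0]$. Then

$$
D\ge R'(A)-R(A)\ge T(A)-T_\alpha(A)-2\epsilon D\ge(1-o(1))\eta-2\epsilon D,
$$

uniformly in $T$.

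*Upper bound.* Let $T$ have density $f_\alpha\mathbf 1_{(0,t_0]}/(1+\eta)$. Its mean is bounded as $\alpha\to0$, so its queue is stable for small $\alpha$. By (10), the positive part of $T_\alpha-T$ has mass $(1+o(1))\eta$, and $\|T_\alpha-T\|=O(\eta)$. By (11), the positive part of $R-\mathcal B_\alpha T$ has mass at most

$$
(1+o(1))\eta+O(\epsilon\eta)+e^{-2t_0}.
$$

That mass is the total variation distance between the two distributions. ∎

The proof shows that truncating the signed density $f_\alpha$ at its first zero is asymptotically optimal.

### C. Constant recovery time

If $R=1$ and $\alpha\le1$, then

$$
\Delta_\alpha(R)=1-e^{-\alpha}.
$$

Indeed, the partial sums of positive service times equal one at most once, so $\sum_kT^{*k}(\{1\})\le1$. By (1), a busy period equals one with probability at most $e^{-\alpha}$, and $T=1$ attains this bound.

The basic scenarios of [1] have $\alpha E[R]=0.2$. At this value, the best match to a constant interruption has error $0.181$. For an exponential interruption, the leading term in Theorem 4 is about $0.0026$. The latter is an asymptotic value and not a proved bound at $\alpha=0.2$.

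## VI. Conclusion and Future Work

Among densities with a regular tail, the exponent $3/2$ separates those that a Poisson primary user can generate from those that it cannot. For lognormal interruptions, Weibull interruptions of shape less than one and Pareto interruptions of index greater than $1/2$, the virtual primary class of [1] can be chosen to reproduce the whole channel process, provided that the operating periods are exponential and long enough. For exponential interruptions an exact match is impossible, but the smallest error decays exponentially in $\sqrt{E[Y]/E[R]}$, where $E[Y]=1/\alpha$ is the mean operating period.

Theorem 3 gives no numerical value for $\alpha^*$, and computing it for the lognormal, Weibull and Pareto families remains open. We also have no general criterion at index $1/2$. A further question is which interruption distributions become realizable when the primary arrivals form a renewal or batch Poisson process.
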